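# Cut Little or Mix Well: Optimal Graph Partitions for Distributed Training of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Graph Neural Network (GNN) is trained on $P$ machines that ignore the edges between them, the guarantees of Ramezani et al. (2022) depend on a discrepancy $\kappa^2=\kappa_{\mathbf A}^2+\kappa_{\mathbf X}^2$. The first term comes from the cut-edges and the second from heterogeneous data. We determine how small the best partition can make the pair. On a $k$-dimensional grid with $N$ nodes, we construct an $L$-layer linear network for which every balanced partition with $\kappa_{\mathbf X}\le\tau$ has

$$\kappa_{\mathbf A}=\Omega\Big(\min\Big\{1,\ \sqrt L\,\big(P/(N\tau^2)\big)^{1/k}\Big\}\Big).$$

This holds even if the partitioner knows all features and labels. We match the bound up to constants for stable GNNs on bounded-degree planar graphs, minor-free graphs and meshes. The optimal worst-case discrepancy is therefore $\kappa^2=\Theta\big((L^{k/2}P/N)^{2/(k+2)}\big)$ until it saturates at a constant. For planar graphs this is $\Theta(\sqrt{LP/N})$. We also show that LLCG, run with a fixed learning rate and a constant number of corrections, can incur a residual error of this order under every partition.

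## 1 Introduction

A cheap way to train a GNN on a large graph is to split the nodes among machines, drop the cut-edges, and periodically average the local models. Ramezani et al. (2022) analyze this method, called PSGD-PA, and bound its average squared gradient norm after $T$ steps by

$$\mathcal O\big(1/\sqrt{PT}\big)+\mathcal O\big(\kappa_{\mathbf A}^2+\kappa_{\mathbf X}^2+\sigma_{\rm bias}^2\big).$$

Their algorithm *Learn Locally, Correct Globally* (LLCG) adds server corrections, whose prescribed number grows with the same quantities.

The sampling bias $\sigma_{\rm bias}$ vanishes when all local neighbors are used. The other two terms depend on the partition, and they favor opposite choices. A min-cut partition keeps $\kappa_{\mathbf A}$ small but gives each machine its own region of the graph. An i.i.d. partition keeps $\kappa_{\mathbf X}$ small but cuts most edges. Ramezani et al. also observe that the damage grows with the number of layers and machines, and leave this dependence open (their Appendix A.5).

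In this paper, we ask how far their guarantee can be improved by choosing the partition optimally. We give a tight answer for geometric graphs, a setting in which deep GNNs are used in practice (Pfaff et al., 2021).

- **A lower bound for all partitions (Theorem 1).** On planar grids the trade-off reads $\kappa_{\mathbf A}\,\tau\gtrsim\sqrt{LP/N}$, until $\kappa_{\mathbf A}$ reaches a constant. It still holds if a proportionally small share of the nodes is replicated.
- **A matching partition (Theorem 2).** Cutting the graph into pieces of the right size and distributing them evenly attains the whole trade-off curve.
- **Actual residual errors (Theorem 3).** The lower bound applies to the iterates of PSGD-PA and LLCG, as well as to the quantities in their analysis.

For example, reaching $\kappa\le\epsilon$ on planar graphs takes $\Theta(L/\epsilon^4)$ nodes per machine in the worst case.

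**Related works.** The closest work is Zhu et al. (2023). For a one-layer GNN on a two-class random graph, they show that min-cut partitions create heterogeneity. They propose assigning small clusters to machines at random, an idea related to Cluster-GCN (Chiang et al., 2019). Our partition follows this design, and our bounds identify the optimal cluster size. Xue et al. (2022) and Wang et al. (2026) give upper bounds on the bias of particular partitioning schemes, and Angerd et al. (2020) reduce the bias by replicating nodes. We know of no earlier lower bound on this trade-off that covers all partitions, and no tight dependence on the depth.

Our proofs borrow several ideas.

1. The test field in Lemma 1 adapts the variational method of Hashin and Shtrikman (1962) for composite materials. See Torquato et al. (2002) for the competition between two interpenetrating conductors.
2. Our pieces are a random-walk analogue of the divisions of Frederickson (1987). Separators and a union bound over layers would give a factor $L$. We get $\sqrt L$ from spectral bounds (Spielman and Teng, 2007; Biswal et al., 2010) and a martingale decomposition (Lyons and Zheng, 1988; Naor et al., 2006). Lee (2021) proves related diffusive estimates on planar graphs.
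3. The assignment step uses recursive halving from discrepancy theory (Doerr and Srivastav, 2003; Harvey and Samadi, 2014).

## 2 Background and problem formulation

**Training on a single machine.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $N$ nodes. Each neighborhood $\mathcal N(v)$ contains $v$ itself, and $d_v=|\mathcal N(v)|\le D$. An $L$-layer Graph Convolutional Network (GCN) with mean aggregation computes

$$\mathbf h_v^{(0)}=\mathbf x_v,\qquad \mathbf h_v^{(\ell)}=\sigma\Big(\frac1{d_v}\sum_{u\in\mathcal N(v)}\mathbf h_u^{(\ell-1)}\mathbf W^{(\ell)}\Big).$$

The trained parameters $\theta$ range over a set $\Theta$. Let $g_v(\theta)$ be the gradient of the loss of node $v$, so that $\nabla\mathcal L=\frac1N\sum_v g_v$. Let $g_v^U(\theta)$ be the same gradient computed on the subgraph induced by a set $U\ni v$. Matrix gradients are measured in Frobenius norm.

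**Distributed training.** A partition $\mathcal V_1,\dots,\mathcal V_P$ is *balanced* if $\frac N{2P}\le|\mathcal V_p|\le\frac{3N}{2P}$ for all $p$. Machine $p$ stores the subgraph induced by a set $U_p\supseteq\mathcal V_p$. The *replication overhead* is $h=\frac1N\sum_p|U_p\setminus\mathcal V_p|$. The setting of LLCG is $h=0$.

Let $\nabla\mathcal L_p^{\rm local}$ and $\nabla\mathcal L_p^{\rm full}$ be the averages of $g_v^{U_p}$ and of $g_v$ over $v\in\mathcal V_p$. The discrepancies of Ramezani et al., taken uniformly in $\theta$, are

$$\kappa_{\mathbf A}=\sup_{\theta\in\Theta}\max_p\big\|\nabla\mathcal L_p^{\rm local}-\nabla\mathcal L_p^{\rm full}\big\|,\qquad \kappa_{\mathbf X}=\sup_{\theta\in\Theta}\max_p\big\|\nabla\mathcal L_p^{\rm full}-\nabla\mathcal L\big\|.$$

PSGD-PA alternates local gradient steps of size $\eta$ with model averaging. In round $r$, LLCG takes $K\rho^r$ local steps with $\rho>1$, averages the models, and then takes $S$ steps of size $\gamma$ on $\mathcal L$.

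**Limitations of counting cut-edges.** Many cut-edges need not cause a large error. Replace each node of a grid by two adjacent twins, join all twins of adjacent nodes, and give each of two machines one random twin from every pair. Most edges are cut, yet each machine holds an exact copy of the grid, with aggregation matrix $A$. For a linear GCN with arbitrary unit features, the mean squared error at $v$ is at most $\sum_uA^L(v,u)^2$, which decreases with depth.

So isoperimetry alone cannot prove a lower bound. We must also exclude finely interleaved parts that imitate the whole graph.

## 3 Proposed Constructions

### 3.1 A hard instance

Fix an integer $k\ge2$ and a target $\tau\in(0,1]$. The graph is the grid $\mathcal V=\{1,\dots,n\}^k$, so $N=n^k$ and $D=2k+1$. Define the plane waves

$$X(v)=\big(e^{\mathrm i\xi v_1},\dots,e^{\mathrm i\xi v_k}\big)\in\mathbb C^k=\mathbb R^{2k},\qquad \xi=L^{-1/2}.$$

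Let $z_v$ be the result of applying mean aggregation $L$ times to $X$ on the grid.

Tile the grid by boxes, called *cells*, with side lengths in $[\ell,2\ell)$, where

$$\ell=\Big\lceil\big(\min\{96\tau^2,2\}\,N/P\big)^{1/k}\Big\rceil\le n .$$

Let $o_v$ be the one-hot code of the cell containing $v$.

The features are $\mathbf x_v=(X(v),1)$ and the labels are $\mathbf y_v=(z_v,o_v)$. The activations and the first $L-1$ weight matrices are identities. We train the last matrix over $\Theta=\{\mathbf W:\|\mathbf W\|_{\rm op}\le1\}$, with node loss

$$\tfrac12\|(z_v,1)\mathbf W-\mathbf y_v\|^2 .$$

The cells force a partition with small $\kappa_{\mathbf X}$ to mix the machines at scale $\ell$. The waves measure the speed of diffusion. We will show that any such mixing slows diffusion down, whatever the shape of the parts.

### 3.2 An optimal partition

Let $\operatorname{ex}_v(U)$ be the probability that the random walk from $v$, which moves to a uniform element of the current neighborhood, leaves $U$ within $L$ steps. The *exit mass* of $U$ is $\operatorname{ex}(U)=\sum_{v\in U}\operatorname{ex}_v(U)$.

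> **Algorithm 1: Cut, then mix**
>
> **Input:** graph $\mathcal G$, depth $L$, number of machines $P$, target $\tau$.
>
> 1. Choose a piece size $s\asymp\tau^2N/P$ and set $a=\sqrt L\,s^{-1/k}$.
> 2. Split every piece with more than $s$ nodes along a level set of its Fiedler vector. Choose the level that separates the least mass of $L$-step walks per node split off. Repeat until no such piece remains.
> 3. Keep subdividing the pieces whose exit mass exceeds $as$.
> 4. Assign the pieces to machines by recursive halving, balancing size, exit mass and gradient sum together.

Steps 1–3 do not use the features or labels. Appendix B specifies the steps in full.

## 4 Theoretical Analysis

We state the assumptions in Section 4.1, the lower bound in Section 4.2 and the matching upper bound in Section 4.3. Section 4.4 turns to the iterates of PSGD-PA and LLCG.

### 4.1 Notations and assumptions

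Define

$$\Phi(\tau)=\min\Big\{1,\ \sqrt L\Big(\frac P{N\tau^2}\Big)^{1/k}\Big\},\qquad \kappa_\star=\min\Big\{1,\ \Big(\frac{L^{k/2}P}N\Big)^{1/(k+2)}\Big\}.$$

Then $\Phi(\kappa_\star)=\kappa_\star$. The positive constants $c$ and $C$ may change from line to line. They depend only on $k$ in the lower bounds, and only on $k,D,\Lambda$ in the upper bound.

**Assumption 1 (dimension $k\ge2$).** For every induced subgraph with $m\ge2$ nodes, the second smallest eigenvalue of the combinatorial Laplacian satisfies $\lambda_2\le\Lambda m^{-2/k}$.

Spielman and Teng (2007) prove this for planar graphs, with $k=2$ and $\Lambda=8D$. They also prove it, with constant $\Lambda$, for bounded-degree subgraphs of overlap graphs in $\mathbb R^k$. These include grids, well-shaped meshes and nearest-neighbor graphs. Biswal et al. (2010) prove it with $k=2$ for bounded-degree graphs that exclude a fixed minor.

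**Assumption 2 (stable model).** There is a $\Gamma>0$ such that:

- (a) $\|g_v^U(\theta)-g_v(\theta)\|\le\Gamma\operatorname{ex}_v(U)$ for all $\theta$ and all $U\ni v$;
- (b) $\mathbb E\sup_\theta\big\|\sum_{v\in J}\varepsilon_vg_v(\theta)\big\|\le\Gamma\sqrt{|J|}$ for all $J\subseteq\mathcal V$, where the $\varepsilon_v$ are independent uniform signs.

A data-independent regularizer cancels in $\kappa$, so we leave it out of $g_v$ here.

To see where (a) comes from, let $\bar{\mathbf h}^U$ be the mean of the local embeddings over $\mathcal N(v)\cap U$. The full mean minus the local mean equals

$$\frac1{d_v}\sum_{u\in\mathcal N(v)\cap U}(\mathbf h_u-\mathbf h_u^U)+\frac1{d_v}\sum_{u\in\mathcal N(v)\setminus U}(\mathbf h_u-\bar{\mathbf h}^U).$$

For layers that are 1-Lipschitz and fix the origin, induction on the depth therefore gives

$$\big\|\mathbf h_v^{U,(L)}-\mathbf h_v^{(L)}\big\|\le2\sup_u\|\mathbf x_u\|\cdot\operatorname{ex}_v(U).\tag{1}$$

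So (a) holds with $\Gamma$ independent of $L$ whenever such layers, linear or not, feed a trained head whose gradient is Lipschitz in the embedding. If all layers are trained, $\Gamma$ may depend on $L$.

Part (b) holds for bounded gradients at any single $\theta$. It also holds for a linear head with squared loss, bounded data and $\|\mathbf W\|_{\rm op}\le1$. Indeed, that gradient is $\mathbf h^\top\mathbf h\mathbf W-\mathbf h^\top\mathbf y$, and the signed sums of $\mathbf h^\top\mathbf h$ and $\mathbf h^\top\mathbf y$ have expected Frobenius norm $\mathcal O(\sqrt{|J|})$. In particular, the instance of Section 3.1 satisfies both assumptions with $\Lambda,\Gamma\le C$.

### 4.2 A lower bound for every partition

**Theorem 1.** *Let $2\le L\le cn^2$, $P\ge2$, $\tau\in(0,1]$ and $P/\tau^2\ge C$. On the instance of Section 3.1, every balanced partition and every choice of the sets $U_p$ satisfy*

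$$\kappa_{\mathbf X}\le\tau\quad\Longrightarrow\quad\kappa_{\mathbf A}+h\ \ge\ c\,\Phi(\tau).$$

*For $\tau=1$, the conclusion holds without the hypothesis on $\kappa_{\mathbf X}$.*

The instance is fixed before the partition, so the theorem covers partitioners that use the labels and unlimited computation. It also shows that replication cannot change the order of $\kappa_{\mathbf A}$ until the overhead itself reaches order $\Phi(\tau)$.

### 4.3 A matching upper bound

**Theorem 2.** *Under Assumptions 1 and 2, for every $\tau$ with $C\sqrt{P/N}\le\tau\le1$, Algorithm 1 gives a balanced partition with $h=0$,*

$$\kappa_{\mathbf X}\le\Gamma\tau,\qquad\kappa_{\mathbf A}\le C\,\Gamma\,\Phi(\tau).$$

Taking $\tau=\kappa_\star$ in Theorem 2 and $\tau=c\kappa_\star$ in Theorem 1 gives the optimal discrepancy.

**Corollary 1.** *Let $N\ge CP$, $P\ge2$ and $h=0$. Under Assumptions 1 and 2, some balanced partition has $\kappa^2\le C\Gamma^2\kappa_\star^2$. If $N=n^k$ and $2\le L\le cn^2$, there is an instance with $\Lambda,\Gamma\le C$ on which every balanced partition has $\kappa^2\ge c\kappa_\star^2$.*

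The optimum uses pieces of about $\kappa_\star^2N/P$ nodes. On planar graphs this is $\sqrt{LN/P}$, the geometric mean of the depth and the number of nodes per machine.

Some condition like Assumption 1 is necessary. On any graph, give different colors to nodes within distance two of each other, using at most $D^2$ colors. Take one-hot color features, a one-layer linear GCN, and the true embeddings as labels. A node that keeps $d'_v$ of its $d_v$ neighbors then has squared embedding error

$$1/d_v'-1/d_v\ \ge\ (d_v-d_v')/D^2 .$$

A balanced bipartition cuts at least $\frac3{16}\lambda_2N$ edges, so the trace computation in Appendix A.2 gives $\kappa_{\mathbf A}\ge c_D\lambda_2$. Thus a hereditary bounded-degree class admits polynomially small $\kappa$ only if it satisfies Assumption 1 for some $k$.

### 4.4 The residual error of PSGD-PA and LLCG

A large $\kappa$ weakens an upper bound, but does not by itself show that training fails. The next result bounds the iterates directly. We use exact local and server gradients, so none of the error comes from sampling.

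**Theorem 3.** *Let $2\le L\le cn^2$, $P\ge2$ and $h=0$. There is a loss on the embeddings of Section 3.1 that satisfies Assumption 2 with $\Gamma\le C$, is 1-strongly convex and 2-smooth in $\theta$, and has the following properties for every balanced partition, starting from $\theta=0$.*

*(i) If $P\ge C$, then PSGD-PA with $\eta\in(0,\frac12]$ and any averaging schedule satisfies*

$$\|\nabla\mathcal L(\bar\theta^t)\|^2\ge c\min\{1,\ L(P/N)^{2/k}\}\qquad\text{for all }t\ge1/\eta,$$

*where $\bar\theta^t$ is the average of the local models.*

*(ii) LLCG with fixed $\eta\in(0,\frac12]$, $\gamma\in[0,\frac14]$, $\rho>1$ and $S$ satisfies*

$$\lim_{r\to\infty}\|\nabla\mathcal L(\theta_r)\|^2\ge c\,(1-2\gamma)^{2S}\kappa_\star^2,$$

*where $\theta_r$ is the corrected model after round $r$.*

Part (ii) is tight for constant $S$. For any 1-strongly convex, 2-smooth losses, each local minimizer lies within $\kappa_{\mathbf A}+\kappa_{\mathbf X}$ of the global one. With the partition of Theorem 2, the limit is therefore $\mathcal O(\Gamma^2\kappa_\star^2)$.

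This does not contradict Theorem 2 of Ramezani et al., which shrinks the learning rate with the horizon and lets $S$ depend on the trajectory.

## 5 Concluding Remarks

We have determined, up to constants, the worst-case trade-off between cut-edge error and heterogeneity for stable GNNs on graphs of bounded dimension. Partitioning alone can reduce the residual term in the analysis of Ramezani et al. to order $\kappa_\star^2$, and no further. Going below this requires replication, communication across the cut, or enough server corrections.

Two cases remain open. We have no tight result for graphs of large degree, such as social networks. And when $\Gamma$ grows with the depth, as it may when all nonlinear layers are trained, our bounds match in $N$ and $P$ but not necessarily in $L$.

# Appendix

## A Proof of Theorem 1

### A.1 Useful lemmas

View the grid as a subset of $\mathbb Z^k$, and put

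$$\omega=|e^{\mathrm i\xi}-1|,\qquad\lambda=\omega^2/D,\qquad\alpha=(1-\lambda)^L .$$

Then $0.9\le L\omega^2\le1$ and $\frac45\le\alpha\le1$. On the infinite lattice, mean aggregation multiplies $X$ by $1-\lambda$.

For a finite set $U\subset\mathbb Z^k$, let $A_U$ be mean aggregation on the induced subgraph, with degrees $d_v^U$. Define

$$\epsilon_v^U=(A_U^LX)(v)-\alpha X(v),\qquad\delta(U)=\sum_{v\in U}(D-d_v^U).$$

So $\delta(U)$ counts the lattice edges leaving $U$, and $\|\epsilon_v^U\|\le2\sqrt k$.

On $\ell^2(\mathbb Z^k)$, let $\nabla_jf(v)=f(v+e_j)-f(v)$ and $\Delta=\sum_j\nabla_j^*\nabla_j$. These operators commute. We measure the boundary of $U$ at scale $\sqrt L$ by

$$b(U)=\big\langle\mathbf 1_U,\ \Delta(\Delta+\omega^2)^{-1}\mathbf 1_U\big\rangle .$$

The first lemma says that every subset damps the waves less than the lattice does, by an amount proportional to this boundary. Its inner product is that of $\mathbb R^{2k}$.

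**Lemma 1.** *For $L\ge2$ and every finite $U\subset\mathbb Z^k$,*

$$\sum_{v\in U}d_v^U\,\langle\epsilon_v^U,X(v)\rangle\ \ge\ c\,\big(\delta(U)+b(U)\big).$$

The second lemma says that well-mixed partitions have large boundary. Let $\pi_p=|\mathcal V_p|/N$, and let $\nu_p$ and $\nu$ be the averages of $o_v$ over $\mathcal V_p$ and over $\mathcal V$.

**Lemma 2.** *Consider a balanced partition. If $\sum_p\pi_p\|\nu_p-\nu\|\le\tau$, or if $\tau=1$, then $\sum_pb(\mathcal V_p)\ge cN\Phi(\tau)$.*

### A.2 Main proof of Theorem 1

We first remove the degree weights from Lemma 1. With $c_1$ the constant of that lemma, Young's inequality gives

$$(D-d_v^U)\,|\langle\epsilon_v^U,X(v)\rangle|\le c_1(D-d_v^U)+C\|\epsilon_v^U\|^2 .$$

Summing over $v$, combining with Lemma 1 and multiplying by $\alpha/D$ yields

$$\sum_{v\in U}\Big(\langle\epsilon_v^U,\alpha X(v)\rangle+C\|\epsilon_v^U\|^2\Big)\ge c\,b(U).\tag{2}$$

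Apply (2) to each $U_p$. The summands are bounded, so restricting the sum to $\mathcal V_p$ loses at most $C|U_p\setminus\mathcal V_p|$. Also, $0\preceq\Delta(\Delta+\omega^2)^{-1}\preceq I$ implies

$$b(\mathcal V_p)\le2b(U_p)+2|U_p\setminus\mathcal V_p| .$$

Next we replace $\alpha X(v)$ by the true grid embedding $z_v$. By (1) on the lattice, $\|z_v-\alpha X(v)\|$ is at most $2\sqrt k$ times the probability that the lattice walk from $v$ leaves the grid within $L$ steps. By Doob's inequality, each coordinate of that walk has expected maximal displacement at most $2\sqrt L$. Hence

$$\sum_v\|z_v-\alpha X(v)\|\le CN\sqrt L/n .$$

Write $z_v'=(A_{U_p}^LX)(v)$ for $v\in\mathcal V_p$. Under either hypothesis of Lemma 2, these estimates give

$$\frac1N\sum_v\Big(\langle z_v'-z_v,z_v\rangle+C\|z_v'-z_v\|^2\Big)\ \ge\ c\,\Phi(\tau)-Ch .\tag{3}$$

Here a term $C\sqrt L/n$ was absorbed into $c\,\Phi(\tau)$, using $L\le cn^2$ and $P/\tau^2\ge C$.

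It remains to express (3) through gradients. The local gradient at $v$ is $(z_v',1)^\top\big((z_v',1)\mathbf W-\mathbf y_v\big)$. The full gradient has $z_v$ in place of $z_v'$.

At $\mathbf W=0$, the lower right block of the full gradient is $-o_v$. So $\|\nu_p-\nu\|\le\kappa_{\mathbf X}$ for every $p$, and Lemma 2 applies whenever $\kappa_{\mathbf X}\le\tau$.

Let $\mathbf W_1$ be the identity on the upper left $2k\times2k$ block and zero elsewhere. The trace of this block of $g_v^{U_p}-g_v$ equals

$$-\langle z_v'-z_v,z_v\rangle\quad\text{at }\mathbf W=0,\qquad\langle z_v'-z_v,z_v\rangle+\|z_v'-z_v\|^2\quad\text{at }\mathbf W=\mathbf W_1 .$$

On each machine, the average of either expression is at most $\sqrt{2k}\,\kappa_{\mathbf A}$ in absolute value. The left side of (3) is therefore at most $C\kappa_{\mathbf A}$, which proves the theorem. ∎

### A.3 Proof of Lemma 1

Write $\delta=\delta(U)$, $b=b(U)$ and $M=I-A_U$. For the inner product $\langle f,g\rangle_U=\sum_{v\in U}d_v^Uf(v)\overline{g(v)}$, we have

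$$\langle Mf,g\rangle_U=\sum_{j}\ \sum_{v:\ v,\,v+e_j\in U}\nabla_jf(v)\,\overline{\nabla_jg(v)} .\tag{4}$$

The self-loops give $\langle(I+A_U)f,f\rangle_U\ge2\sum_v|f(v)|^2$. So $M$ is self-adjoint with spectrum in $[0,2-2/D]$.

Let $\mu$ be the sum over $j$ of the spectral measures of $M$ at $X_j(v)=e^{\mathrm i\xi v_j}$. The left side of the lemma equals $\int\big((1-t)^L-\alpha\big)\,d\mu(t)$. Define

$$Q=\int\frac{(t-\lambda)^2}{\lambda(t+\lambda)}\,d\mu(t).$$

We show that the left side is at least $c(\delta+Q)$, and then that $b\le2(\delta+Q)$.

**Step 1: the mean of $\mu$.** The total mass of $\mu$ is $k(D|U|-\delta)$. The set $U$ contains $k|U|-\delta/2$ edges, and by (4) each contributes $\omega^2=\lambda D$ to $\int t\,d\mu$. Since $D=2k+1$,

$$\int(t-\lambda)\,d\mu=-\lambda\delta/2 .\tag{5}$$

**Step 2: convexity.** For $t$ in the spectrum, put $\beta=(1-t)/(1-\lambda)$. Then $\beta\ge-1$, and

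$$\beta^L-1-L(\beta-1)=(\beta-1)^2\sum_{j=1}^{L-1}\big(1+\beta+\dots+\beta^{j-1}\big).$$

If $t\le1$, then $\beta\ge1-t$, so the $j$-th bracket is at least $j/(1+jt)$. If $t>1$, every bracket is nonnegative, and those with odd $j$ are at least $\frac12$. In both cases the sum is at least $L^2/(6(1+Lt))$. Multiplying by $\alpha$ gives

$$(1-t)^L-\alpha\ \ge\ -\frac{\alpha L}{1-\lambda}(t-\lambda)+\frac{\alpha L^2(t-\lambda)^2}{6(1+Lt)} .$$

Integrate this, using (5) and $0.9/D\le L\lambda\le1/D$:

$$\int\big((1-t)^L-\alpha\big)\,d\mu\ \ge\ c(\delta+Q).\tag{6}$$

**Step 3: a test field.** On the whole lattice, define the real functions

$$u=(\Delta+\omega^2)^{-1}\mathbf 1_U,\qquad q_j=\nabla_j^*u .$$

Since $\sum_j\nabla_jq_j=\Delta u$ and $\langle u,\Delta(\Delta+\omega^2)u\rangle=b$, we have

$$\sum_j\sum_{v\in U}\nabla_jq_j(v)=b,\qquad\sum_{i,j}\|\nabla_iq_j\|^2+\omega^2\sum_j\|q_j\|^2=b .\tag{7}$$

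Let $f_j$ be the restriction of $\mathrm i\,q_jX_j$ to $U$. The wave $X_j$ changes only along edges in direction $j$. On such an edge inside $U$,

$$\operatorname{Re}\big(\nabla_jX_j(v)\,\overline{\nabla_jf_j(v)}\big)=\operatorname{Re}\Big(-\mathrm i(e^{\mathrm i\xi}-1)\big(e^{-\mathrm i\xi}q_j(v+e_j)-q_j(v)\big)\Big)=\sin\xi\cdot\nabla_jq_j(v).$$

Moreover, $\langle X_j,f_j\rangle_U$ is purely imaginary. By (4),

$$\operatorname{Re}\sum_j\langle(M-\lambda)X_j,f_j\rangle_U=\sin\xi\sum_j\sum_{v:\ v,\,v+e_j\in U}\nabla_jq_j(v)\ \ge\ \sin\xi\,\big(b-\sqrt{\delta b}\big).\tag{8}$$

For the last step, the double sum omits at most $\delta$ terms of the first sum in (7). By Cauchy–Schwarz and the second identity in (7), these terms total at most $\sqrt{\delta b}$.

On an edge in direction $i\ne j$ we have $|\nabla_if_j|=|\nabla_iq_j|$. In direction $j$ we have $|\nabla_jf_j|^2\le2|\nabla_jq_j|^2+2\omega^2q_j^2$. Together with $\lambda d_v^U\le\omega^2$ and (7), this gives

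$$\sum_j\langle(M+\lambda)f_j,f_j\rangle_U\le3b .$$

By Cauchy–Schwarz for the positive operator $M+\lambda$, the left side of (8) is at most $\sqrt{\lambda Q}\sqrt{3b}$. Finally,

$$\sin^2\xi=\omega^2(1-\omega^2/4)\ge3\lambda,$$

because $\omega^2\le\frac12$ and $D\ge5$. Hence $\sqrt b\le\sqrt\delta+\sqrt Q$. With (6), this proves the lemma. ∎

### A.4 Proof of Lemma 2

Draw a uniform node $v$ and a uniform node $v'$ in the cell of $v$. Let $\chi$ be the probability that they lie on different machines. We bound $\chi$ from both sides.

**Lower bound.** Suppose first that $96\tau^2\ge2$, which includes $\tau=1$. Each cell has at least $2N/P$ nodes and each machine has at most $3N/(2P)$. So $\chi\ge\frac14$.

Otherwise, let $\beta_p$ be the probability that $v'\in\mathcal V_p$ given $v\in\mathcal V_p$. Summing over the cells $I$, and using $\nu(I)\ge96\tau^2/P$ and $\pi_p\le3/(2P)$,

$$0\le\beta_p-\pi_p=\pi_p\sum_I\frac{(\nu_p(I)-\nu(I))^2}{\nu(I)}\le\frac{\|\nu_p-\nu\|^2}{64\tau^2}.$$

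Since $\beta_p-\pi_p\le1$, it is at most its own square root. Also $\pi_p\le\frac34$. Therefore

$$1-\chi=\sum_p\pi_p\beta_p\le\frac34+\frac1{8\tau}\sum_p\pi_p\|\nu_p-\nu\|\le\frac78 .$$

**Upper bound.** For $y\in\mathbb Z^k$, put

$$\varrho(y)=\sum_p\|\mathbf 1_{\mathcal V_p}(\cdot+y)-\mathbf 1_{\mathcal V_p}\|^2 .$$

Each term is also an $\ell^1$ distance, so $\varrho$ is subadditive.

Let $\hat\Delta(\zeta)=\sum_j|e^{\mathrm i\zeta_j}-1|^2$ be the Fourier multiplier of $\Delta$. For integers $|t|\le\sqrt L$,

$$|e^{\mathrm it\zeta_j}-1|^2\le\min\{4,\ \hat\Delta/\omega^2\}\le\frac{5\hat\Delta}{\hat\Delta+\omega^2}.$$

By Parseval's identity, $\varrho(te_j)\le5\sum_pb(\mathcal V_p)$. Subadditivity then gives

$$\varrho(y)\le C\big(1+\ell/\sqrt L\big)\sum_pb(\mathcal V_p)\qquad\text{for }\|y\|_\infty<2\ell .$$

Each pair $(v,v')$ has probability at most $1/(N\ell^k)$. There are at most $(4\ell)^k$ possible differences $y=v'-v$. For each of them, at most $\varrho(y)$ pairs lie on different machines. Hence

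$$\frac18\le\chi\le\frac CN\big(1+\ell/\sqrt L\big)\sum_pb(\mathcal V_p).$$

Substituting $\ell\le1+(96\tau^2N/P)^{1/k}$ proves the lemma. ∎

## B Proof of Theorem 2

### B.1 Useful lemmas

The first lemma provides the pieces in steps 2 and 3 of Algorithm 1.

**Lemma 3.** *Under Assumption 1, let $s\ge1$ be a power of two and let $a=\sqrt L\,s^{-1/k}$. Then $\mathcal V$ can be split into pieces, each of size at most $s$ and exit mass at most $as$, whose total exit mass is at most $CaN$.*

The second lemma provides the assignment in step 4.

**Lemma 4.** *Let $u_1,\dots,u_m$, with $m\ge P$, be vectors in a normed space such that $\mathbb E\|\sum_{i\in J}\varepsilon_iu_i\|\le\sqrt{|J|}$ for every $J$. Then they can be split into $P$ groups, each with sum within $C\sqrt{m/P}$ of $\frac1P\sum_iu_i$.*

### B.2 Main proof of Theorem 2

Let $s$ be the largest power of two not exceeding $c_0\tau^2N/P$, where $c_0$ is a small constant. The lower bound on $\tau$ ensures that $s\ge1$.

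Take the pieces of Lemma 3, and give a piece $U$ the load

$$\frac{|U|}s+\frac{\operatorname{ex}(U)}{as}\le2 .$$

Greedily merge the pieces into bundles $B_1,\dots,B_m$ of load at most 3, all but one of load at least 1. Then $P\le N/(3s)\le m\le CN/s$.

Let $E_i$ be the total exit mass of the pieces in $B_i$, and define

$$u_i=\Big(\frac{|B_i|}s,\ \ \frac{E_i}{as},\ \ \frac1{s\Gamma}\sum_{v\in B_i}g_v(\cdot)\Big).$$

The norm is the maximum over the three components, with the supremum over $\theta$ in the third.

Each bundle has at most $3s$ nodes. Apply Assumption 2(b) to the first nodes of the bundles in $J$, then to their second nodes, and so on. This gives $\mathbb E\|\sum_{i\in J}\varepsilon_iu_i\|\le C\sqrt{|J|}$.

Lemma 4 now assigns the bundles to machines with deviation at most $C\sqrt{N/(sP)}$. For small $c_0$, this is at most $\frac\tau8\cdot\frac N{sP}$. The three components give, for every $p$,

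$$\Big||\mathcal V_p|-\frac NP\Big|\le\frac{\tau N}{8P},\qquad\operatorname{ex}(\mathcal V_p)\le\frac{CaN}P,\qquad\sup_\theta\Big\|\sum_{v\in\mathcal V_p}g_v-\frac NP\nabla\mathcal L\Big\|\le\frac{\Gamma\tau N}{8P}.$$

The middle bound uses the fact that a walk leaving its machine also leaves its piece.

The first bound shows that the partition is balanced. Assumption 2(b) with $|J|=1$ gives $\|\nabla\mathcal L\|\le\Gamma$, so the first and third bounds give $\kappa_{\mathbf X}\le\Gamma\tau$. The second bound and Assumption 2(a) give

$$\kappa_{\mathbf A}\le\Gamma\min\{1,Ca\}\le C\Gamma\Phi(\tau).\qquad∎$$

### B.3 Proof of Lemma 3

Give each $L$-step path a *mass*, equal to the degree of its starting node times its probability under the walk. When a piece is subdivided, the total exit mass grows by at most the mass of the paths inside it that become separated.

**Step 1: one cut.** We claim that every $U$ with $|U|\ge2$ has a nonempty subset $U'$, with $|U'|\le|U|/2$, whose removal separates paths inside $U$ of mass at most

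$$C|U'|\big(\sqrt{L\lambda_2}+L\lambda_2\big).\tag{9}$$

Here $\lambda_2$ belongs to the subgraph induced by $U$.

Subtract a median from a Fiedler vector, and take its positive or negative part. One of the two is a nonzero $f\ge0$, supported on at most $|U|/2$ nodes, with

$$\sum_{\{u,v\}\in\mathcal E,\ u,v\in U}(f(u)-f(v))^2\le\lambda_2\|f\|^2 .$$

Let $(Y_t)$ be the walk on $U$ that stays in place whenever it would leave $U$, and let $B$ be its transition operator. It is reversible for the weights $d_v$, and it gives every path inside $U$ at least its original mass. Write $\mathbf E$ for integration against its stationary path measure. Then

$$\mathbf E\big(f(Y_1)-f(Y_0)\big)^2\le2\lambda_2\|f\|^2 .\tag{10}$$

The increments of $(f+Bf)(Y_t)$ can be written as

$$\big[f(Y_t)-Bf(Y_{t-1})\big]-\big[f(Y_{t-1})-Bf(Y_t)\big].$$

The first bracket is a martingale difference. By reversibility, the second is a martingale difference in reversed time. Each bracket has second moment bounded by the right side of (10), and so does $(f-Bf)(Y_t)$.

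Write $2f=(f+Bf)+(f-Bf)$. Apply Doob's inequality to the two martingales, and bound the maximum of $(f-Bf)^2(Y_t)$ by the sum over $t$. For $Z=\max_{t\le L}|f(Y_t)-f(Y_0)|$, this gives

$$\mathbf EZ^2\le CL\lambda_2\|f\|^2 .$$

Now consider the level sets $\{f^2>y\}$ for $y>0$. Their sizes integrate to $\|f\|^2$. The masses of the paths they separate integrate to at most

$$\mathbf E\Big[\max_tf^2(Y_t)-\min_tf^2(Y_t)\Big]\le\mathbf E\big[4f(Y_0)Z+Z^2\big]\le C\big(\sqrt{L\lambda_2}+L\lambda_2\big)\|f\|^2 .$$

So some nonempty level set satisfies (9).

**Step 2: pieces of bounded size.** For $m\ge1$, any $U$ can be split into sets of size at most $m$ while separating paths inside $U$ of mass at most

$$C|U|\sqrt L\,m^{-1/k}.\tag{11}$$

If $\sqrt L\,m^{-1/k}\ge1$, split $U$ into single nodes. Otherwise, apply Step 1 repeatedly to sets of size $m'>m$, and charge the cost to the nodes of $U'$. By Assumption 1, each such node pays at most $C\sqrt L\,(m')^{-1/k}$. The set containing a node at least halves whenever that node pays. So its payments are bounded by a geometric series, which proves (11).

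**Step 3: pieces of bounded exit mass.** Apply (11) with $U=\mathcal V$ and $m=s$. The total exit mass is then at most $CaN$. Call a piece *heavy* if its exit mass exceeds $as$.

For $i=0,1,\dots,\log_2s-1$, use (11) to split every heavy piece into sets of size at most $s2^{-i-1}$. By induction, a piece that is heavy at stage $i$ has at most $s2^{-i}$ nodes. Splitting it adds exit mass at most

$$C\sqrt L\,(s2^{-i})^{1-1/k}\le C\,as\,2^{-i/2}.$$

Each heavy piece already has exit mass above $as$. So stage $i$ multiplies the total by at most $1+C2^{-i/2}$, and the product of these factors is bounded.

After the last stage, a heavy piece would be a single node. This is impossible, because $as\ge1$. ∎

### B.4 Proof of Lemma 4

Pad with zero vectors so that $m$ is a power of two, and let $\bar u$ be the mean. Given a block of $2j$ vectors, pair them arbitrarily. By the hypothesis, the pairs can be split between two halves whose sums differ by at most $2\sqrt j$.

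Repeating this down to single vectors defines a linear order. In this order, a dyadic block of length $j$ has sum within

$$\sum_{i\ge0}2^{-i}\sqrt{2^ij}\le4\sqrt j$$

of $j\bar u$. Any interval of length $j$ is a disjoint union of at most two dyadic blocks of each length up to $j$. So its sum is within $C\sqrt j$ of $j\bar u$.

Cut the order into $P$ intervals whose lengths differ by at most one. Since $\|\bar u\|\le1$, these intervals are the required groups. ∎

## C Proof of Theorem 3

Use the graph, embeddings and cells of Section 3.1 with $\tau=c\kappa_\star$, where $c$ is small enough that $P/\tau^2\ge C$. Write $\theta=(\theta_0,\theta')$, where $\theta'$ has one coordinate per cell. Define

$$\mathcal K=\{\theta:\|\theta'\|\le\theta_0\},\qquad F(\theta)=\tfrac12\|\theta\|^2+\tfrac12\operatorname{dist}(\theta,\mathcal K)^2 .$$

The loss of node $v$ at a computed embedding $z$ is

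$$F(\theta)-\theta_0\|z-z_v\|-\langle\theta',\,o_v-\nu\rangle .$$

It is 1-strongly convex and 2-smooth in $\theta$. Apart from the regularizer $F$, its gradient is bounded, independent of $\theta$ and 1-Lipschitz in $z$. So Assumption 2 holds.

The global loss is $F$, and $\|\theta\|\le\|\nabla F(\theta)\|\le2\|\theta\|$. The local loss of machine $p$ is $F(\theta)-\langle\theta,\psi_p\rangle$, where

$$\psi_p=(\operatorname{err}_p,\ \nu_p-\nu),\qquad\operatorname{err}_p=\frac1{|\mathcal V_p|}\sum_{v\in\mathcal V_p}\|z_v'-z_v\| .$$

Each summand in (3) is at most $C\|z_v'-z_v\|$, and $\pi_p\le3/(2P)$. So whenever Lemma 2 applies with a target $\tau'$ satisfying $P/\tau'^2\ge C$,

$$\frac1P\sum_p\operatorname{err}_p\ge c\,\Phi(\tau').\tag{12}$$

**Part (i).** The polar cone of $\mathcal K$ is $-\mathcal K$, so $\nabla F(\theta)=\theta+\Pi_{-\mathcal K}\theta$, where $\Pi$ denotes projection. The first coordinate of this gradient is at most $\theta_0$. Each local step therefore satisfies

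$$\theta_0^+\ge(1-\eta)\theta_0+\eta\operatorname{err}_p .$$

Model averaging preserves the mean of the local models. Hence

$$\bar\theta_0^t\ge\big(1-(1-\eta)^t\big)\frac1P\sum_p\operatorname{err}_p .$$

Inequality (12) with $\tau'=1$ holds for every balanced partition and does not involve the labels. For $t\ge1/\eta$, it gives $\|\nabla\mathcal L(\bar\theta^t)\|\ge\bar\theta_0^t\ge c\,\Phi(1)$.

**Part (ii).** By Moreau's decomposition, the local minimizer is

$$\theta_p^*=\tfrac12(\psi_p+\Pi_{\mathcal K}\psi_p).$$

The first coordinate of $\Pi_{\mathcal K}\psi_p$ equals $\operatorname{err}_p$ if $\psi_p\in\mathcal K$, and $\frac12(\operatorname{err}_p+\|\nu_p-\nu\|)$ otherwise. Thus

$$\Big\|\frac1P\sum_p\theta_p^*\Big\|\ \ge\ \frac1{4P}\sum_p\big(\operatorname{err}_p+\|\nu_p-\nu\|\big)\ \ge\ c\,\kappa_\star .$$

For the last inequality, either $\sum_p\pi_p\|\nu_p-\nu\|>\tau$, or (12) holds with $\tau'=\tau$, where $\Phi(\tau)\ge\kappa_\star$.

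Each local step contracts towards $\theta_p^*$ by a factor $1-\eta$, and server steps do not increase $\|\theta\|$. So the iterates stay bounded. Since the local epochs grow without bound, the averaged model converges to $\frac1P\sum_p\theta_p^*$.

Each correction step is continuous and satisfies $\|\theta-\gamma\nabla F(\theta)\|\ge(1-2\gamma)\|\theta\|$. Therefore $\theta_r$ converges, and

$$\lim_{r\to\infty}\|\nabla\mathcal L(\theta_r)\|\ge c\,(1-2\gamma)^S\kappa_\star .\qquad∎$$
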